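# The Complexity of Clustering with Lower-Bounded Sizes

Claude

*Autonomous unpublished manuscript*

### A Short Proof of the Classification

**Abstract** Abu-Khzam, Bazgan, Casel and Fernau determined, for nine cost measures and every $k\ge 2$, the complexity of partitioning a weighted graph into clusters of at least $k$ vertices. Their thirteen hardness results rest on five constructions. We prove the same classification with two. One construction, adapted from a scheduling reduction of Lenstra, Shmoys and Tardos, settles all nine measures for every $k\ge3$ and three of the four hard measures for $k=2$. It also gives the lower bounds on approximation from the original paper, and extends the one for the maximum weighted radius to $k=3$.

**Keywords** Clustering · Computational complexity · Three-dimensional matching · Anonymisation

## 1 Introduction

In anonymisation and in facility location, a group of objects is often useful only if it is large enough, while the number of groups does not matter. Abu-Khzam, Bazgan, Casel and Fernau [1, 2] gave a common model for such tasks. Three ways of measuring a cluster and three ways of combining the measurements yield nine problems. All nine are NP-hard if clusters must have at least $k\ge3$ members. For $k=2$, five are solvable in polynomial time and four are hard.

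Most of the proof in [2] concerns hardness. Radius, diameter and average distortion each receive their own reduction from exact cover, the latter two with sets of size $(k-1)^2$. The case $k=2$ takes two further reductions, from satisfiability and from vertex cover. We replace the first four reductions by one construction and one counting argument. The only outside fact they need is that three-dimensional matching is NP-hard.

Section 2 recalls the model and states the classification. Sections 3 and 4 treat the polynomial cases. These two sections condense the arguments of [2] and use the same published matching algorithms; we claim no novelty for them. The new proof, together with a comparison to earlier reductions, is in Sect. 5, which can be read directly after Sect. 2. No result of [2] is assumed.

## 2 The Model

An instance is a connected graph $G=(V,E)$ with non-negative rational edge-weights and $|V|\ge k$. The distance $d(u,v)$ is the weight of the edge $\{u,v\}$ if there is one, and the length of a shortest path otherwise. All instances we construct are complete graphs, so we specify $d$ directly. An instance is *metric* if $d$ satisfies the triangle inequality. This holds in particular if all distances between distinct vertices lie in an interval $[c,2c]$.

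A *$k$-cluster* is a partition of $V$ into sets, called *clusters*, of at least $k$ vertices each. The *local cost* $f(P)$ of a cluster $P$ is one of

$$\mathrm{rad}(P)=\min_{c\in P}\max_{v\in P}d(c,v),\qquad \mathrm{diam}(P)=\max_{u,v\in P}d(u,v),\qquad \mathrm{avg}(P)=\frac1{|P|}\min_{c\in P}\sum_{v\in P}d(c,v).$$

A vertex $c$ attaining the respective minimum is *central*. The *global cost* of a $k$-cluster is

- $\max_P f(P)$ for the norm $\|\cdot\|_\infty$,
- $\max_P |P|f(P)$ for the norm $\|\cdot\|_\infty^w$,
- $\sum_P |P|f(P)$ for the norm $\|\cdot\|_1^w$.

The problem $(\|\cdot\|,f)$-$k$-CLUSTER asks for a $k$-cluster of minimum global cost. Its decision version, which asks whether a given bound $D$ can be met, is clearly in NP. We refer to a variant by the pair $(\|\cdot\|,f)$.

**Theorem 1** (Abu-Khzam, Bazgan, Casel and Fernau)

(a) *For every $k\ge3$, all nine variants are NP-complete, even on metric instances.*

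(b) *For $k=2$, the variants $(\|\cdot\|_\infty,\mathrm{rad})$ and $(\|\cdot\|_1^w,\mathrm{avg})$ and the three diameter variants are solvable in polynomial time. So is $(\|\cdot\|_\infty^w,\mathrm{avg})$ on metric instances.*

(c) *For $k=2$, the variant $(\|\cdot\|_\infty^w,\mathrm{avg})$ is NP-complete. Even on metric instances, $(\|\cdot\|_\infty^w,\mathrm{rad})$ and $(\|\cdot\|_\infty,\mathrm{avg})$ are NP-complete and $(\|\cdot\|_1^w,\mathrm{rad})$ is APX-hard.*

The *contribution* $g(P)$ of a cluster is $f(P)$ for the norm $\|\cdot\|_\infty$, and $|P|f(P)$ for the two weighted norms.

## 3 Structure of Optimal 2-Clusters

For four of the polynomial cases, only very small clusters are needed.

**Proposition 1** *Let $k=2$, and consider a diameter variant, or $(\|\cdot\|_\infty^w,\mathrm{avg})$ on a metric instance. Then $g(\{u,v\})\le g(P)$ for all distinct $u,v\in P$, and some optimal solution consists of pairs and triples.*

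*Proof* The diameter of a subset is at most that of the whole set. This gives the inequality, and shows that splitting a pair off a cluster with at least four vertices does not increase the global cost.

For $(\|\cdot\|_\infty^w,\mathrm{avg})$, let $c$ be central in $P$. Then
$$g(\{u,v\})=d(u,v)\le d(c,u)+d(c,v)\le g(P).$$
If $|P|\ge4$, split off a pair that avoids $c$. The remaining set still contains $c$, so it too contributes at most $g(P)$. □

## 4 Reductions to Matching Problems

An *edge cover* is a set of edges meeting every vertex. For non-negative weights, an edge cover of minimum total weight can be computed in time $O(|V|^3)$ [11, Sect. 19.3].

**Proposition 2** *For $k=2$, the variants $(\|\cdot\|_1^w,\mathrm{avg})$ and $(\|\cdot\|_\infty,\mathrm{rad})$ are solvable in time $O(|V|^3)$.*

*Proof* Work in the complete graph with weights $d$. Measure an edge cover by its total weight for the first variant, and by its largest weight for the second. Joining a central vertex of each cluster to the other members turns a 2-cluster into an edge cover of the same cost. Conversely, an inclusion-minimal edge cover is a forest of stars, whose components form a 2-cluster of no greater cost.

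It therefore suffices to find a cheapest edge cover and delete redundant edges. For the total weight, use the algorithm above. For the largest weight, join each vertex to a nearest other vertex. □

For the other cases, call a family $F$ of pairs and triples in $V$ *closed* if it contains the three pairs inside each of its triples. The following problem is solvable in polynomial time, by Anshelevich and Karagiozova [5]; for the version without costs see also Shalita and Zwick [12].

> **SIMPLEX MATCHING**
>
> **Input:** A closed family $F$ with non-negative costs, such that the three pairs inside any triple together cost at most twice as much as the triple.
>
> **Output:** A cheapest partition of $V$ into members of $F$, or the answer that no such partition exists.

**Proposition 3** *The four problems of Proposition 1 are solvable in polynomial time.*

*Proof* By Proposition 1, only pairs and triples need to be considered. For $(\|\cdot\|_1^w,\mathrm{diam})$, let $F$ contain all of them, with costs $g$. The pairs inside a triple $P$ together cost at most $6\,\mathrm{diam}(P)=2g(P)$, as required.

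For the other three problems, the pairs and triples with $g(P)\le D$ form a closed family, again by Proposition 1. With all costs zero, SIMPLEX MATCHING decides whether the bound $D$ can be met. A binary search over the $O(|V|^3)$ values of $g$ finds the optimum. □

These are the same calls to matching algorithms as in [2], so the running times are unchanged.

## 5 Hardness Results

Several individual variants have been studied outside [2]. Aggarwal et al. [3] proved hardness for the maximum radius and $k\ge7$. Zeng et al. [14] treated the maximum diameter for $k\ge3$ by a reduction from planar circuit satisfiability; see also [13]. Variants in which the cost bound forces clusters of exactly $k$ vertices can be derived from the theorem of Kirkpatrick and Hell [9] on partitions into copies of a fixed graph. That route moves the work into their theorem, and we do not use it. We start from the following problem.

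> **$q$-DIMENSIONAL MATCHING**
>
> **Input:** Disjoint sets $X_1,\dots,X_q$ of the same size $p$, and a family $\mathcal T$ of *tuples*, each consisting of one element from every $X_i$.
>
> **Question:** Does $\mathcal T$ contain a *perfect matching*, that is, a subfamily covering every element exactly once?

This problem is NP-hard for $q=3$ [8]. Duplicating the last coordinate extends this to every $q\ge3$. The *type* of a tuple is its member of $X_1$. Let $t_a$ be the number of tuples of type $a$. We may assume that $t_a\ge1$ for all $a\in X_1$.

Our construction combines two known ideas. The first is to absorb each unused tuple into a star on $k-1$ further vertices. This is done in [2, Theorem 3] and, for partitions into stars with at least three leaves, by Barbero et al. [6]. The second is due to Lenstra, Shmoys and Tardos [10]: represent $a\in X_1$ only through $t_a-1$ dummies, which can occupy tuples of type $a$ and no others.

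The second idea removes both obstacles that lead to separate constructions in [2]. For $q=k$, only $k-1$ coordinates remain as vertices. Used and unused tuples then lie in clusters of the same size, which is what average distortion needs. Moreover, there are too few coordinates for the elements to form a $k$-clique among themselves, which is what diameter needs.

**The construction.** Fix $k\ge2$ and an instance with $q=\max\{k,3\}$. The vertex set $V$ consists of

- the tuples of $\mathcal T$;
- the members of $X=X_2\cup\dots\cup X_q$, which from now on are the only ones called *elements*;
- for each $a\in X_1$, a collection of $t_a-1$ *absorbers* of type $a$. Each absorber is a set of $k-1$ new vertices, one of which is its *head*.

A *block* is a tuple together with either its $q-1$ elements or one absorber of its type. We define two graphs on $V$.

- In the *clique graph*, two vertices are adjacent if they lie in a common block.
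- The *star graph* keeps only a spanning star of each block. It joins each tuple to its elements, and each head to the rest of its absorber and to all tuples of its type.

**Lemma 1** *If $\mathcal T$ contains a perfect matching, then $V$ can be partitioned into blocks. Conversely, $\mathcal T$ contains a perfect matching if some partition of $V$ has the following two properties.*

(A) *Every element shares its cluster with a tuple that contains it.*

(B) *For every absorber $Y$, some cluster consists of one or more vertices of $Y$, one or more tuples of the type of $Y$, and nothing else.*

*Proof* Given a perfect matching, group each of its tuples with its elements. Exactly $t_a-1$ tuples of type $a$ remain, one for each absorber of that type.

Conversely, let $M$ be the set of tuples that share a cluster with an element. By (B), the absorbers of type $a$ yield $t_a-1$ distinct clusters, each containing a tuple of type $a$ and no element. So $M$ has at most one tuple of each type, and $|M|\le p$. By (A), $M$ covers each of $X_2,\dots,X_q$. Hence $|M|=p$, and every type and every element occurs in $M$ exactly once. □

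**Theorem 2** *For every $k\ge3$, all nine variants of $(\|\cdot\|,f)$-$k$-CLUSTER are NP-hard, even if all distances between distinct vertices are 1 or 2.*

*Proof* Let $H$ be the clique graph if $f=\mathrm{diam}$, and the star graph otherwise. Give the edges of $H$ distance 1 and all other pairs distance 2. For diameter, call a cluster *tight* if it is a clique of $H$. For the other two measures, call it tight if one of its vertices is adjacent in $H$ to all the others.

Put $\mu=1$ for radius and diameter, and $\mu=\frac{k-1}{k}$ for average distortion. Every cluster has local cost at least $\mu$. A cluster that is not tight has larger local cost: it is 2 for radius and diameter, and at least $((|P|-2)+2)/|P|=1$ for average distortion. Every block has $k$ vertices and local cost $\mu$. Choose

$$D=\mu \ \text{ for } \|\cdot\|_\infty,\qquad D=k\mu \ \text{ for } \|\cdot\|_\infty^w,\qquad D=|V|\mu \ \text{ for } \|\cdot\|_1^w.$$

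A partition into blocks has global cost $D$, and any $k$-cluster of global cost at most $D$ has only tight clusters. By Lemma 1, it remains to check (A) and (B) for a $k$-cluster whose clusters are all tight.

(A) Let $P$ be the cluster of an element $x$. In the star graph, $x$ has a neighbour in $P$, and all neighbours of $x$ are tuples containing it. In the clique graph, the clique $P$ has at most one element from each of $X_2,\dots,X_k$. As $|P|\ge k$, it contains a neighbour of $x$ that is not an element, and this is a tuple containing $x$.

(B) Since $k\ge3$, an absorber $Y$ has a vertex $y$ other than its head. Let $P$ be the cluster of $y$. Some vertex of $Y\cap P$ is adjacent to all other vertices of $P$. In the clique graph, $y$ itself is such a vertex. In the star graph it must be the head, because $|P|\ge3$ and the head is the only neighbour of $y$. Hence $P\setminus Y$ consists of tuples of the type of $Y$. It is non-empty because $|Y|<k$. □

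The proof also gives the lower bounds of [2, Corollaries 1–4 and Proposition 6]. The bound for $(\|\cdot\|_\infty^w,\mathrm{rad})$ is stated there only for $k\ge4$.

**Corollary 1** *Let $k\ge3$ and $\varepsilon>0$, and assume $\mathrm P\ne\mathrm{NP}$. For both $\infty$-norms, even on metric instances, no polynomial-time algorithm has approximation ratio $2-\varepsilon$ for radius or diameter, or ratio $\frac{k}{k-1}-\varepsilon$ for average distortion. On general instances, none of the nine variants has a polynomial-time constant-factor approximation.*

*Proof* If there is no perfect matching, every $k$-cluster has a cluster that is not tight. Its local cost is at least $2\mu$ for radius and diameter, and at least $\frac{k}{k-1}\mu$ for average distortion. This gives the first claim.

For the second claim, replace the distance 2 by a large number $W$. A cluster that is not tight then forces global cost at least $W/|V|$, while a partition into blocks still costs $D\le|V|$. Taking $W>c|V|^2$ excludes the ratio $c$. □

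For $k=2$, an absorber is a single vertex, and we enforce (B) by making its edges heavier. Light and heavy edges are also used in the reduction from satisfiability in [2, Theorem 7].

**Theorem 3** *For $k=2$, the variants $(\|\cdot\|_\infty^w,\mathrm{avg})$, $(\|\cdot\|_\infty^w,\mathrm{rad})$ and $(\|\cdot\|_\infty,\mathrm{avg})$ are NP-hard. The last two remain so on metric instances.*

*Proof* Take the star graph, now with $q=3$. Edges between tuples and elements are *light* and get distance $\lambda$. Edges between tuples and absorbers get distance $\lambda+1$. All other pairs get distance $\lambda+2$. The instance is metric if $\lambda\ge2$. Choose $\lambda$ and $D$ as follows.

| Variant | $\lambda$ | $D$ | Meaning of $g(P)\le D$ for a cluster of size $s$ |
|---|---|---|---|
| $(\Vert\cdot\Vert_\infty^w,\mathrm{avg})$ | 1 | 2 | the distances from a central vertex sum to at most $2$ |
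| $(\Vert\cdot\Vert_\infty^w,\mathrm{rad})$ | 2 | 6 | each distance from a central vertex is at most $6/s$ |
| $(\Vert\cdot\Vert_\infty,\mathrm{avg})$ | 3 | 2 | the distances from a central vertex sum to at most $2s$ |

Each of the $s-1$ distances in question is at least $\lambda$. In every row, the condition therefore fails for $s\ge4$. For $s=3$ it says that $P$ is a path of two light edges, and for $s=2$ that $P$ is an edge of the star graph.

All blocks have one of these two forms. Conversely, suppose that all clusters do. Then every element has a neighbour in its cluster, which gives (A). An absorber meets no light edge, so its cluster is an edge joining it to a tuple of its type, which gives (B). Lemma 1 completes the proof. □

For the last variant we reduce, as in [2, Theorem 6], from the following problem, which is NP-hard [7] and APX-hard [4]. Placing all vertices of the cubic graph at mutual distance 1 makes the additional pendant vertices of [2] unnecessary.

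> **CUBIC VERTEX COVER**
>
> **Input:** A 3-regular graph $(U,F)$.
>
> **Output:** A smallest set of vertices meeting every edge.

**Theorem 4** *The problem $(\|\cdot\|_1^w,\mathrm{rad})$-2-CLUSTER is NP-hard and APX-hard, even on metric instances.*

*Proof* Let $n=|U|$ and $m=|F|$, and let $\tau$ be the size of a minimum vertex cover. We may assume that the graph is not $K_4$, so that $\tau\le n-2$. On $V=U\cup F$, set the distance to 1 between vertices of $U$, to 2 between an edge and its endpoints, and to 3 otherwise. This is a metric, since a triangle with two sides of length 1 lies inside $U$. Let each member of $V$ *pay* the radius of its cluster, so that the global cost is the sum of the payments.

Given a minimum vertex cover, group every edge with an endpoint in the cover. By minimality, each vertex of the cover receives an edge. Put the remaining vertices of $U$ into one cluster. The global cost is $2(m+\tau)+(n-\tau)=n+2m+\tau$.

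Conversely, take a 2-cluster of global cost $n+2m+\ell$. Let $C$ contain the vertices of $U$ that pay more than 1, and one endpoint of each edge that pays more than 2. Payments are integers, at least 1 on $U$ and at least 2 on $F$, so $|C|\le\ell$. An edge that pays exactly 2 is at distance 2 from another member of its cluster. That member is one of its endpoints and also pays 2, so it lies in $C$. Thus $C$ is a vertex cover.

The optimum is therefore $n+2m+\tau$. This is at most $9\tau$, because $m=3n/2$ and $m\le3\tau$. A 2-cluster that exceeds the optimum by $\delta$ yields a cover of size at most $\tau+\delta$. Hence the construction is an L-reduction. □

## 6 Conclusions

Theorem 2 proves part (a) of Theorem 1, Propositions 2 and 3 prove part (b), and Theorems 3 and 4 prove part (c). Table 1 collects the cases with $k=2$.

**Table 1** The classification for $k=2$ and where each entry is proved

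| | rad | diam | avg |
|---|---|---|---|
| $\Vert\cdot\Vert_\infty$ | in P (Prop. 2) | in P (Prop. 3) | NP-complete (Thm. 3) |
| $\Vert\cdot\Vert_\infty^w$ | NP-complete (Thm. 3) | in P (Prop. 3) | NP-complete (Thm. 3); in P if metric (Prop. 3) |
| $\Vert\cdot\Vert_1^w$ | APX-hard (Thm. 4) | in P (Prop. 3) | in P (Prop. 2) |

Twelve of the thirteen hardness results come down to properties (A) and (B) of Lemma 1. On the algorithmic side, the deepest ingredient is still SIMPLEX MATCHING. It would be interesting to find an equally short treatment of $(\|\cdot\|_1^w,\mathrm{diam})$-2-CLUSTER that uses only ordinary weighted matching.
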